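\documentclass[a4paper,10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill\ensuremath{\triangleright}}

\begin{document}
\title{About the convergence rate of generalized Markov modulated Poisson processes with many components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m$ dependent renewal flows. Their intensities are arbitrary functions of the full state, lying between $\varphi$ and $(1+\eps)\varphi$. The hazard rate $\varphi$ is bounded, is positive after a delay, and defines a lifetime with a finite moment of order $k>2$. For initial distributions satisfying a Lorden-type bound, we prove that dependence delays convergence in total variation by at most $Ce^{Cm\eps^2}$, compared with independent flows. Here $C$ does not depend on $m$. When $m\eps^2$ is large, some systems need time $e^{cm\eps^2}$. The best constant in the bound $K/t^{k-1}$ is polynomial in $m$ exactly when $\eps=O(\sqrt{\log m/m})$. For two-state repairable elements whose failure and repair intensities vary in intervals of equal length, we find the exact exponent.

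\medskip\noindent{\bf keywords:} Markov modulated Poisson process, Lorden's inequality, convergence rate, renovation, Hellinger affinity, mixing time.
\end{abstract}

\section{Introduction}

In a Markov modulated Poisson process, one random process sets the intensity of another. Zverkina \cite{Z} introduced a generalization in which $m$ flows of events all modulate each other. Its state is $X_t=(X_t^{(1)},\dots,X_t^{(m)})$, where the \emph{age} $X_t^{(i)}$ is the time since the last event of flow $i$. Ages grow at unit speed, and the $i$-th age is reset to zero with intensity $\lambda_i(X_t)$. All that is known about the dependence is that
\begin{equation}\label{band}
\varphi(x_i)\le\lambda_i(x)\le Q(x_i).
\end{equation}
This is a natural hypothesis in reliability and queueing. One can often bound the failure rate of an element without knowing how it reacts to the other elements.

The practical question is how long such a system must run before its stationary distribution may be used. The scheme of \cite{Z} leads to a bound $K/t^{k-1}$, where $k$ is the number of finite moments of the lifetime with hazard rate $\varphi$. That constant $K$ is exponential in $m$ even for independent flows. So the bound does not tell us how much dependence a large system can tolerate.

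The aim of this paper is to answer that question. We assume that $Q$ is bounded by a number $b$, that $\varphi$ is positive after a delay, and that $k>2$. Initial distributions belong to a class $\mathscr M$, which contains the zero state and the stationary distributions of all systems satisfying (\ref{band}). The relevant measure of dependence turns out to be
\begin{equation}\label{w}
w=\frac1b\sup_{a\ge0}\left(\sqrt{Q(a)}-\sqrt{\varphi(a)}\right)^2 .
\end{equation}
For $Q=(1+\eps)\varphi$ we have $w\le\eps^2/4$.

Take any two systems satisfying (\ref{band}), with transition functions $P_t,P'_t$ and stationary distributions $\mathscr P,\mathscr P'$. Our main result (Theorem \ref{main}) is
\[
\|\mu P_{s+t}-\mathscr P\|\le\|\mu P'_s-\mathscr P'\|+Ce^{Cmw}t^{-\kappa},\qquad \mu\in\mathscr M,\quad s\ge0,\quad t\ge1,
\]
where $C$ and $\kappa>0$ depend only on $\varphi,b,k$. Either system may consist of independent flows. The error term contains the dimension only through the product $mw$, and no continuity or monotonicity of the functions $\lambda_i$ is needed.

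We also prove the polynomial bound with $K=Cm^2e^{Cmw}$ (Theorem \ref{poly}). For every such $\varphi$ and $Q=(1+\eps)\varphi$, the exponent $m\eps^2$ in both results is optimal up to a constant factor (Theorem \ref{lower}).

\section{Preliminary considerations}

We write $\|\mu-\nu\|=\sup_G|\mu(G)-\nu(G)|$. The number $1-\|\mu-\nu\|$ is the \emph{common part} of the distributions $\mu$ and $\nu$.

\subsection{The coupling method in high dimension}

Bounds for dependent renewal flows are based on Lorden's inequality \cite{Lor} and its generalizations \cite{KZ1,KZ2}; see also \cite{Z2}. In \cite{Z} one waits until all ages of two versions are below a fixed level, and then tries to couple the versions. The guaranteed probability of success is exponentially small in $m$.

There are two standard ways to avoid this loss. Conditions of Dobrushin type \cite[Ch.~I]{Lig} bound the sum of the influences on a component. Perturbation bounds \cite{Mit} use the norm of the change of the generator. In a band of relative width $\eps$, both quantities can be of order $m\eps$. So these methods need $\eps$ of order at most $1/m$. Products of independent chains are well understood through the Hellinger distance; see, e.g., \cite{CK}.

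Our proof uses several known ideas. The construction of flows by thinning is used as in \cite{Lin,BM}. Times at which a process forgets its past whatever its trajectory are the renovating events of \cite{Bor}; see also \cite{CFF}. Conditioning on the updates and studying only the variables that still matter is the idea of information percolation \cite{LS}. The use of Hellinger affinity to replace a sum of errors by a sum of squares goes back to Kakutani \cite{Kak}. It was applied to block couplings of chains with long memory in \cite{JOP}.

The new step is to divide the guaranteed intensity $\varphi$ into two parts. The larger part makes each flow forget its past, at its own times, whatever the other flows do. The smaller part is kept as noise which hides the interaction after these times.

\subsection{A coupling lemma for sequences}

\begin{lemma}\label{hell}
Let $P,P'$ be distributions on $\{0,1\}^n$, and let $s_1,\dots,s_n\ge0$ have sum $S$. For each $j$, and each history of length $j-1$ possible under both distributions, let $p,p'$ be the conditional probabilities that the $j$-th symbol is $1$. Suppose that always either $p=p'$, or $p,p'\le1/2$ and $(\sqrt p-\sqrt{p'})^2\le s_j$. Then
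\[
\|P-P'\|\le\min\left\{2\sqrt S,\ 1-\tfrac12e^{-4S}\right\}.
\]
\end{lemma}

\begin{proof}
For $p,p'\le1/2$ we have $|\sqrt{1-p}-\sqrt{1-p'}|\le|\sqrt p-\sqrt{p'}|$. Also $1-y\ge e^{-2y}$ on $[0,1/2]$. Hence in both cases
\[
\sqrt{pp'}+\sqrt{(1-p)(1-p')}\ge1-(\sqrt p-\sqrt{p'})^2\ge e^{-2s_j}.
\]
Summing over the symbols from the last to the first, we see that the affinity $\varrho=\sum_\xi\sqrt{P(\xi)P'(\xi)}$ is at least $e^{-2S}$. The Cauchy--Schwarz inequality gives $\|P-P'\|\le\sqrt{1-\varrho^2}$, and both bounds follow.
\end{proof}

\section{Lorden's inequality for renovation times}

\subsection{Notation and assumptions}

Put $\bar\Phi(a)=\exp(-\int_0^a\varphi)$ and $\bar\Phi_a(t)=\bar\Phi(a+t)/\bar\Phi(a)$. Let $\zeta$ be a random variable with tail $\bar\Phi$.

\medskip\noindent{\bf Assumptions}
\begin{enumerate}\itshape
\item $\varphi$ and $Q$ are Borel functions with $0\le\varphi\le Q\le b<\infty$.
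\item $\varphi>0$ almost everywhere on $(T,\infty)$, for some $T\ge0$.
\item $\E\zeta^k<\infty$ for some real $k>2$.
\end{enumerate}
These assumptions hold throughout Sections 3 and 4, except in Remark \ref{second}. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\varphi,b,k$, and so not on $m$, $Q$ or the intensities $\lambda_i$.

Put $\eta=(k-2)/(4k)\in(0,1/4)$. Let $A_m$ be the least number with $\eta\int_0^{A_m}\varphi=\log m$. The larger part of $\varphi$ is
\[
\psi(a)=\varphi(a)\bigl(1-\eta\one\{a<A\}\bigr),\qquad\text{where } A=A_m\text{ or }A=\infty .
\]
Put $\bar\Psi(a)=\exp(-\int_0^a\psi)$. For both choices of $A$ we have $\bar\Psi\le\bar\Phi^{1-\eta}$. Since $\bar\Phi(a)\le Ca^{-k}$ and $k(1-\eta)>k/2+1$,
\begin{equation}\label{psi1}
\int_0^\infty(1+a)^{k/2}\bar\Psi(a)\dd a\le C .
\end{equation}
For $A=A_m$ we have $\int_0^\infty(\varphi-\psi)=\log m$, and therefore
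\begin{equation}\label{psi2}
\bar\Psi(a+t)/\bar\Psi(a)\le m\,\bar\Phi_a(t),\qquad a,t\ge0 .
\end{equation}

\subsection{Renovation times}

Let $\Pi$ be a Poisson process of rate $2b$ on the whole line. Its points $v$ carry independent marks $h(v)$, uniform on $(0,2b)$. For $v\in\Pi$, define the \emph{deadline}
\[
D(v)=\min\{v'\in\Pi:\ v'>v,\ h(v')\le\psi(v'-v)\}.
\]

\begin{definition}
A point $v\in\Pi$ is a renovation time if $D(v')\le v$ for all points $v'<v$. Denote by $R(t)$ the last renovation time in $(-\infty,t]$, and by $n(t)$ the number of points in $(R(t),t]$.\fin
\end{definition}

Whether $v$ is a renovation time depends only on the marked points in $(-\infty,v]$. The next bound plays the role of Lorden's inequality for the backward time $t-R(t)$.

\begin{theorem}\label{lorden}
For all $t$ and $1\le N\le k$,
\[
\E\bigl(t-R(t)+n(t)\bigr)^N\le C\int_0^\infty(1+a)^N\bar\Psi(a)\dd a .
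\]
In particular, the left side is at most $C$ for $N=k/2$. It is at most $Cm$ for $N=k-1$ and $A=A_m$.\fin
\end{theorem}

\begin{proof}
Number the points in $(-\infty,t]$ as $\dots<v_{-1}<v_0$. The pairs $(v_j-v_{j-1},h(v_j))$, $j\le0$, are i.i.d., and $t-v_0$ is exponential. By the Mecke formula, for $f\ge0$,
\begin{equation}\label{mecke}
\E\sum_{l\ge1}f(l,v_0-v_{-l})\one\{D(v_{-l})\ge v_0\}=2b\int_0^\infty\bar\Psi(a)\,\E f(1+M_a,a)\dd a,
\end{equation}
where $M_a$ is Poisson with mean $2ba-\int_0^a\psi$. Indeed, for a point at $v_0-a$, the probability of no deadline before $v_0$ is $\bar\Psi(a)$. The intermediate points whose marks exceed the threshold form an independent Poisson process.

Let $u$ be the probability that $v_0$ is a renovation time. We first show that $u\ge c$. Since $u$ increases with $\psi$, it is enough to show that $u>0$ for $\psi=(1-\eta)\varphi$. By (\ref{mecke}) with $f=1$, only finitely many points $v<v_0$ have $D(v)\ge v_0$. The event $\{v_0-v_{-1}>T\}$ has positive probability, and on it $\psi(v_0-v)>0$ for all these points, almost surely. The mark $h(v_0)$ is independent of these finitely many values. With positive probability it is below all of them, and then $v_0$ is a renovation time.

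Now let $L$ be the least $l\ge1$ with $D(v_{-l})>v_0$. Thus $L=\infty$ exactly when $v_0$ is a renovation time. If $L=l<\infty$, none of $v_{-l+1},\dots,v_0$ is a renovation time. The event $\{L=l\}$ depends only on the pairs with indices $-l+1,\dots,0$. So we can repeat the search from $v_{-L}$, independently, until $R(t)$ is reached.

Each unsuccessful step adds a copy of $Z=L+v_0-v_{-L}$ to $v_0-R(t)+n(t)$. By the inequality $(z_1+\dots+z_j)^N\le j^{N-1}\sum z_i^N$,
\[
\E\bigl(v_0-R(t)+n(t)\bigr)^N\le\E[Z^N;L<\infty]\sum_{j\ge1}j^Nu(1-u)^{j-1}.
\]
The series is at most $C$. By (\ref{mecke}) with $f(l,a)=(l+a)^N$, the first factor is at most $C\int(1+a)^N\bar\Psi$. This integral is at least $1/b$, so it also absorbs $\E(t-v_0)^N$. The two special cases follow from (\ref{psi1}) and (\ref{psi2}).
\end{proof}

\subsection{The cost of an interval}

Put $\chi(a)=w/\eta+\one\{a\ge A\}$. For a bounded interval $I=(s,t]$, let $R_I$ be the last point $v\in\Pi\cap I$ such that $D(v')\le v$ for all earlier points $v'$ \emph{of $I$}. The first point of $I$ always has this property. Define
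\[
S(I)=\sum_{v\in\Pi\cap(R_I,t]}\ \max\{\chi(v-v'):\ v'\in\Pi\cap I,\ v'<v\le D(v')\},
\]
and put $S(I)=0$ if $I$ contains no points.

The cost $S(I)$ depends only on the marked points in $I$. Clearly $R_I\ge R(t)$. If $R(t)\in I$, then $R_I=R(t)$, because the deadlines of all points before $I$ have expired by time $R(t)$.

\begin{lemma}\label{cost}
$\E S(I)\le C(w+1/m)$ for every $I$ and both choices of $A$.\fin
\end{lemma}

\begin{proof}
Number the points as above. Let $O_l$ be the event that some point $v'<v_{-l}$ has $v_{-l}-v'\ge A$ and $D(v')\ge v_{-l}$. Then
\[
S(I)\le\frac w\eta\,n(t)+\sum_{l\ge0}\one\{n(t)>l\}\one_{O_l}.
\]
The first term has mean at most $Cw$ by Theorem \ref{lorden}. The second vanishes if $A=\infty$.

Let $A=A_m$. For $a\ge A$ we have $\bar\Phi(a)\le m^{-1/\eta}$, so
\[
\bar\Psi(a)\le\bar\Phi(a)^{3/4}\le m^{-k/(k-2)}\bar\Phi(a)^{1/2}.
\]
The function $\bar\Phi^{1/2}$ is integrable. Hence (\ref{mecke}) gives $\Prob(O_l)\le q:=Cm^{-k/(k-2)}$. By Theorem \ref{lorden} and Markov's inequality, the second term has mean at most
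\[
\sum_{l\ge1}\min\{Cl^{-k/2},q\}\le Cq^{1-2/k}\le C/m.\qedhere
\]
\end{proof}

\section{The generalized Markov modulated Poisson process}

A system is \emph{admissible} if its intensities are Borel functions on $[0,\infty)^m$ satisfying (\ref{band}).

\begin{definition}
$\mathscr M$ is the class of distributions $\mu$ on $[0,\infty)^m$ such that, for all $i$ and $t$,
\[
\int\bar\Phi_{x_i}(t)\,\mu(\mathrm dx)\le H(t):=\bar\Phi(t)+b\int_t^\infty\bar\Phi(a)\dd a .
\]
\end{definition}

Note that $H(t)\le Ct^{1-k}$. The class $\mathscr M$ is closed in total variation, and it contains $\delta_0P_s$ for every admissible system and every $s\ge0$. Indeed, renewals of a flow have intensity at most $b$, and a new period lasts longer than $a$ with conditional probability at most $\bar\Phi(a)$. So, from the zero state, $X_s^{(i)}$ has density at most $b\bar\Phi$ on $[0,s)$ and an atom at $s$ of mass at most $\bar\Phi(s)$.

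\subsection{Construction of the process}

Take independent copies $\Pi_1,\dots,\Pi_m$ of the marked process $\Pi$, independent of $X_0$. Denote the corresponding quantities by $R_i(t)$, $n_i(t)$, $S_i(I)$. Give each point $v$ a further independent \emph{coin} $U(v)$, uniform on $(0,1)$.

Flow $i$ renews only at positive points $v$ of $\Pi_i$. Let $a=X^{(i)}_{v-}$. If $h(v)\le\psi(a)$, the renewal is \emph{forced}. Otherwise it occurs when
\begin{equation}\label{rule}
U(v)\le\frac{\lambda_i(X_{v-})-\psi(a)}{2b-\psi(a)}.
\end{equation}
The total probability of a renewal is $\lambda_i(X_{v-})/(2b)$, so $X_t$ has the required intensities. The construction has two properties that we need.

\medskip\noindent{\bf (a)} The right side of (\ref{rule}) belongs to the interval
\[
\Delta(a)=\left[\frac{\varphi(a)-\psi(a)}{2b-\psi(a)},\ \frac{Q(a)-\psi(a)}{2b-\psi(a)}\right]\subset[0,1/2],
\]
and $(\sqrt p-\sqrt{p'})^2\le\chi(a)$ for all $p,p'\in\Delta(a)$.

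This is trivial for $a\ge A$. For $a<A$ we have $Q-\psi\ge\eta Q$ and $\varphi-\psi=\eta\varphi$. Therefore $\sqrt{Q-\psi}-\sqrt{\varphi-\psi}\le(\sqrt Q-\sqrt\varphi)/\sqrt\eta$, and it remains to use $2b-\psi\ge b$.

\medskip\noindent{\bf (b)} Let $\sigma_i$ be the first positive point $v\in\Pi_i$ with $h(v)\le\psi(X_0^{(i)}+v)$. Whatever the coins are, flow $i$ renews at every renovation time $v\ge\sigma_i$ of $\Pi_i$.

Indeed, if it has not renewed in $(0,v)$, then $\sigma_i=v$. Otherwise let $v'$ be its last renewal before $v$. Then $D(v')\ge v$, and so $D(v')=v$. In both cases the renewal at $v$ is forced.

\medskip
The initial states and the marked points, without the coins, form the \emph{environment}. We shall also modify the process by \emph{freezing} a set of points chosen as a function of the environment. At a frozen point, $\lambda_i(X_{v-})$ in (\ref{rule}) is replaced by $\varphi(a)$. Properties (a) and (b) remain true.

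Let $\omega$ denote the environment together with the coins at the frozen points. Let $\mathscr L^\omega$ denote conditional distribution given $\omega$. Given $\omega$, the process is an inhomogeneous Markov chain with finitely many possible states at each time. Put
\[
p(I)=\tfrac12\exp\Bigl(-4\sum_{i=1}^mS_i(I)\Bigr).
\]
These variables are independent for disjoint intervals. By Lemma \ref{cost} and Jensen's inequality,
\begin{equation}\label{p0}
\E p(I)\ge p_0:=\tfrac12e^{-C(1+mw)}.
\end{equation}

\begin{lemma}\label{round}
Let $X$ and $\widehat X$ be built from the same marked points, frozen set and frozen coins. Let them use the same admissible intensities on $I=(s,t]$, where $s\ge0$. Their initial states, and their admissible intensities up to time $s$, may differ.

Call flow $i$ ready if $R_i(t)>s$ and $R_i(t)\ge\max\{\sigma_i,\widehat\sigma_i\}$. Suppose that for every other flow, $X_t^{(i)}$ and $\widehat X_t^{(i)}$ are equal and determined by $\omega$. Then
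\[
\|\mathscr L^\omega X_t-\mathscr L^\omega\widehat X_t\|\le(1-p(I))\,\|\mathscr L^\omega X_s-\mathscr L^\omega\widehat X_s\| .
\]
\end{lemma}

\begin{proof}
Fix $\omega$. The two chains have the same transition kernel from $s$ to $t$. So it suffices to condition on any possible values of $X_s$ and $\widehat X_s$, and to show that the resulting distributions at time $t$ have common part at least $p(I)$.

Let $J$ be the union of the sets $\Pi_i\cap(R_i(t),t]$ over the ready flows, in chronological order. For $v\in J$, let $\xi_v$ indicate a renewal at $v$. By (b), a ready flow renews at $R_i(t)$ in both versions. Hence the state at time $t$ is the same function of $(\xi_v)_{v\in J}$ in both versions.

Take $v\in J\cap\Pi_i$. The earlier symbols of this sequence determine the last renewal $v'$ of flow $i$ before $v$, and hence its age $a=v-v'$. For a possible history we have $v'\in I$ and $D(v')\ge v$.

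If $h(v)\le\psi(a)$, or if $v$ is frozen, then $\xi_v$ is determined and is the same in both versions. Otherwise its conditional probability given the whole past lies in $\Delta(a)$. The interval $\Delta(a)$ is convex, so this also holds given only the earlier symbols in $J$.

By (a), Lemma \ref{hell} applies to the two distributions of $(\xi_v)_{v\in J}$, with $S\le\sum_iS_i(I)$.
\end{proof}

\subsection{Ergodicity and polynomial convergence}

\begin{theorem}\label{poly}
Under Assumptions 1--3, every admissible system has a unique stationary distribution $\mathscr P$. It belongs to $\mathscr M$, and the process converges to it in total variation from every state. Moreover,
\[
\|\mu P_t-\mathscr P\|\le\frac{Cm^2e^{Cmw}}{t^{k-1}}\qquad\text{for all }\mu\in\mathscr M,\ t>0 .
\]
\end{theorem}

\begin{proof}
Take $A=A_m$ and freeze no points. Start two versions from $x$ and $y$. Define $\rho\in(0,1)$ by $\rho^k=1-p_0$, so that $1-\rho\ge p_0/k$. Divide $(t/2,t]$, going backwards in time, into the intervals
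\[
I_j=(t_j,t_{j-1}],\qquad t_j=\tfrac t2(1+\rho^j),\qquad |I_j|=\tfrac t2(1-\rho)\rho^{j-1},\qquad j\ge1 .
\]
Let $F_j$ be the event that some $\Pi_i$ has no renovation time in $I_j$. Theorem \ref{lorden} gives $\Prob(F_j)\le Cm^2|I_j|^{1-k}$. The event $F_j$ depends only on the marked points up to time $t_{j-1}$. So it is independent of $p(I_1),\dots,p(I_{j-1})$. Almost surely some $F_j$ occurs, since $(t/2,t]$ contains finitely many points.

Suppose that all $\sigma_i,\widehat\sigma_i\le t/2$, and let $j$ be the least index for which $F_j$ occurs. All flows are ready in each of $I_{j-1},\dots,I_1$. By Lemma \ref{round},
\[
\|\mathscr L^\omega X_t-\mathscr L^\omega\widehat X_t\|\le\sum_{j\ge1}\one_{F_j}\prod_{l<j}(1-p(I_l)).
\]
By (\ref{p0}), the mean of the right side is at most
\[
Cm^2\sum_{j\ge1}\rho^{k(j-1)}|I_j|^{1-k}=Cm^2(2/t)^{k-1}(1-\rho)^{-k}\le Cm^2e^{Cmw}t^{1-k}.
\]
By (\ref{psi2}), $\Prob\{\sigma_i>t/2\}\le m\bar\Phi_{x_i}(t/2)$, and similarly for $\widehat\sigma_i$. Averaging over $\omega$, we get
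\begin{equation}\label{two}
\|\delta_xP_t-\delta_yP_t\|\le m\sum_{i=1}^m\left(\bar\Phi_{x_i}(t/2)+\bar\Phi_{y_i}(t/2)\right)+Cm^2e^{Cmw}t^{1-k}.
\end{equation}
Integration gives $\|\mu P_t-\nu P_t\|\le Cm^2e^{Cmw}t^{1-k}$ for $\mu,\nu\in\mathscr M$.

With $\mu=\delta_0$ and $\nu=\delta_0P_s$, this shows that $\delta_0P_t$ is Cauchy in total variation. Its limit $\mathscr P$ is stationary and belongs to $\mathscr M$. Taking $\nu=\mathscr P$ gives the stated bound. Integrating (\ref{two}) over $y$ with respect to $\mathscr P$ gives convergence from every $x$, and hence uniqueness.
\end{proof}

\subsection{Comparison of two systems}

In the last proof an interval was useful only if all $m$ flows had a renovation time in it. Such intervals must grow with $m$. We now use intervals whose length does not depend on $m$, and freeze the flows that are late.

\begin{theorem}\label{main}
Let Assumptions 1--3 hold, and put $\kappa=(k-2)/(k+4)$. Consider two admissible systems, with transition functions $P_t,P'_t$ and stationary distributions $\mathscr P,\mathscr P'$. For all $\mu\in\mathscr M$, $s\ge0$ and $t\ge1$,
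\begin{align}
\|\mu P_sP_t-\mu P'_sP_t\|&\le Ce^{Cmw}t^{-\kappa},\label{forget}\\
\|\mu P_{s+t}-\mathscr P\|&\le\|\mu P'_s-\mathscr P'\|+Ce^{Cmw}t^{-\kappa}.\label{compare}
\end{align}
\end{theorem}

\begin{proof}
Take $A=\infty$, so that $\chi\equiv w/\eta$. Start $X$ and $\widehat X$ from the same random state with distribution $\mu$, and use the same marked points. Thus $\widehat\sigma_i=\sigma_i$. The version $X$ always uses the first system. The version $\widehat X$ uses the second system up to time $s$, and the first afterwards. Put
\[
r=\lceil t^\kappa\rceil,\qquad\ell=t/r,\qquad t_j=s+j\ell,\qquad I_j=(t_{j-1},t_j],\quad 1\le j\le r .
\]

\emph{Step 1: the frozen set.} For each pair $(i,j)$ we proceed as follows.
\begin{itemize}
\item If $\sigma_i\le R_i(t_j)\le t_{j-1}$, freeze all points of $\Pi_i$ in $(R_i(t_j),t_j]$.
\item If $R_i(t_j)<\sigma_i$, freeze all points of $\Pi_i$ in $(0,t_j]$.
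\end{itemize}
In the remaining case flow $i$ is ready in $I_j$.

By Theorem \ref{lorden}, the mean number of points frozen by the first rule is at most
\[
\E[n(t_j);\,t_j-R(t_j)\ge\ell]\le\ell^{1-k/2}\,\E\bigl(t_j-R(t_j)+n(t_j)\bigr)^{k/2}\le C\ell^{1-k/2}.
\]
For the second rule, Jensen's inequality gives
\[
\Prob\{\sigma_i>a\}=\int\bar\Phi_{x_i}(a)^{1-\eta}\mu(\mathrm dx)\le\min\{1,H(a)\}^{1-\eta}\le Ca^{-k/2},
\]
because $(k-1)(1-\eta)\ge k/2$. Hence
\[
\Prob\{R_i(t_j)<\sigma_i\}\le\Prob\{\sigma_i>t_j/2\}+\Prob\{R_i(t_j)<t_j/2\}\le Ct_j^{-k/2}.
\]
The number $M$ of points of $\Pi_i$ in $(0,t_j]$ is Poisson with mean $2bt_j$, so $\E(M-4bt_j)^+\le Ce^{-ct_j}$. As $t_j\ge\ell$, the mean number of points frozen by the second rule is at most
\[
4bt_j\cdot Ct_j^{-k/2}+Ce^{-ct_j}\le C\ell^{1-k/2}.
\]
Let $V$ be the total number of frozen points. By the choice of $\kappa$,
\[
\E V\le Cmr\ell^{1-k/2}=Cm\,r^{k/2}t^{1-k/2}\le Cm\,t^{-2\kappa}.
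\]

\emph{Step 2: the error of freezing.} Condition on the environment, but on no coins. Compare a version with its frozen modification through their renewal indicators at all points in $(0,s+t]$. After a common history, their conditional probabilities can differ only at a frozen point where the renewal is not forced. There both probabilities lie in the same interval $\Delta(a)$.

By Lemma \ref{hell}, the conditional distance is at most $2\sqrt{wV/\eta}$. After averaging, freezing changes the distribution of each version at time $s+t$ by at most $C\sqrt{mw}\,t^{-\kappa}$.

\emph{Step 3: coupling the frozen versions.} Give the two frozen versions the same coins at the frozen points, and condition on $\omega$.

Suppose that flow $i$ is not ready in $I_j$. Its frozen interval begins either with the common initial age, or with a renewal that occurs in both versions by (b). Inside this interval the flow uses only its own age, the marks and the frozen coins. So its age at time $t_j$ is determined by $\omega$ and is the same in both versions.

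Thus Lemma \ref{round} applies to every $I_j$. The distance between the frozen versions at time $s+t$ is at most
\[
\E\prod_{j=1}^r(1-p(I_j))\le(1-p_0)^r\le\frac1{p_0r}\le Ce^{Cmw}t^{-\kappa}.
\]
Together with Step 2, this proves (\ref{forget}).

Finally, let $s\to\infty$ in (\ref{forget}). Theorem \ref{poly} gives $\|\mathscr P-\mathscr P'P_t\|\le Ce^{Cmw}t^{-\kappa}$. Also $\|\mu P'_sP_t-\mathscr P'P_t\|\le\|\mu P'_s-\mathscr P'\|$. Now (\ref{compare}) follows from the triangle inequality.
\end{proof}

\subsection{Optimality of the bounds}

Put
\[
d(t)=\sup_{\mu\in\mathscr M}\|\mu P_t-\mathscr P\|,\qquad\tau(\theta)=\inf\{t:\ d(t)\le\theta\}.
\]
Let $\tau^0(\theta)$ be this mixing time for the independent flows $\lambda_i(x)=\varphi(x_i)$. In Theorem \ref{lower} and its corollaries, $Q=(1+\eps)\varphi$ with $0<\eps\le1$, and $b=2\sup\varphi$.

\begin{theorem}\label{lower}
For every $\varphi$ satisfying Assumptions 1--3 there are $c,C>0$ with the following property. If $m\eps^2\ge C$, then some admissible system has $d(t)\ge1/3$ for all $t\le e^{cm\eps^2}$.\fin
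\end{theorem}

\begin{proof}
Put $g(\eps)=\log\int_0^\infty\bar\Phi^{1+\eps}$. A flow with hazard rate $(1+\eps)\varphi$ has stationary age distribution $\pi_\eps$ with density $e^{-g(\eps)}\bar\Phi^{1+\eps}\le b\bar\Phi$. So $\mu_-=\pi_0^{\otimes m}$ and $\mu_+=\pi_\eps^{\otimes m}$ belong to $\mathscr M$.

The derivative $g''(\eps)$ is the variance of $\log\bar\Phi$ under $\pi_\eps$. It is positive, and it is continuous on $[0,1]$ because $\bar\Phi\log^2\bar\Phi\le C\bar\Phi^{1/2}$. Put $c_0=\frac18\min_{[0,1]}g''$. The affinity of $\pi_0$ and $\pi_\eps$ equals
\[
\exp\left(g(\eps/2)-\tfrac12g(0)-\tfrac12g(\eps)\right)\le e^{-c_0\eps^2}.
\]
Let $G$ be the set where the density of $\mu_+$ exceeds that of $\mu_-$. The common part is at most the affinity, so
\[
\mu_-(G)+\mu_+(G^c)=1-\|\mu_+-\mu_-\|\le\beta:=e^{-c_0m\eps^2}.
\]
Define $\lambda_i(x)=(1+\eps\one_G(x))\varphi(x_i)$.

Start this system from $\mu_\pm$, and compare it with the independent flows for which $\mu_\pm$ is stationary. Denote the intensities of those flows by $\lambda_i^\pm$. By the likelihood formula for point processes, the relative entropy of their path distribution on $[0,t]$ with respect to that of our system is
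\[
t\int\sum_{i=1}^m\Bigl(\lambda_i^\pm\log\frac{\lambda_i^\pm}{\lambda_i}-\lambda_i^\pm+\lambda_i\Bigr)\dd\mu_\pm .
\]
Each summand vanishes outside a set of $\mu_\pm$-measure at most $\beta$, and also where $\varphi(x_i)=0$. Elsewhere it is at most $(\lambda_i^\pm-\lambda_i)^2/\lambda_i\le b\eps^2$. Pinsker's inequality gives $\|\mu_\pm P_t-\mu_\pm\|\le\sqrt{tmb\eps^2\beta/2}$. Therefore
\[
2d(t)\ge\|\mu_+P_t-\mu_-P_t\|\ge1-\beta-\sqrt{2tmb\eps^2\beta}.
\]
For $t\le\beta^{-1/2}$, the right side exceeds $2/3$ once $m\eps^2$ is large enough.
\end{proof}

\begin{corollary}\label{sum}
Let $\tau^*$ be the supremum of $\tau(1/4)$ over admissible systems. Then
\[
\max\{\tau^0(1/4),\,e^{cm\eps^2}\}\le\tau^*\le\tau^0(1/5)+Ce^{Cm\eps^2},
\]
where the lower bound $e^{cm\eps^2}$ requires $m\eps^2\ge C$. Let $K^*$ be the least constant such that $d(t)\le K^*/t^{k-1}$ for all admissible systems and all $t>0$. Then
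\[
ce^{cm\eps^2}\le K^*\le Cm^2e^{Cm\eps^2}.
\]
In particular, each of $\tau^*$ and $K^*$ is bounded by a polynomial in $m$ if and only if $m\eps^2=O(\log m)$.\fin
\end{corollary}

\begin{proof}
Use Theorems \ref{poly}--\ref{lower} and $w\le\eps^2/4$. For bounded $m\eps^2$, the lower bound on $K^*$ holds because independent flows have $d(1)\ge\pi_0(1,\infty)>0$. For the last statement, note also that $\tau^*\le(4K^*)^{1/(k-1)}$.
\end{proof}

Below the threshold, Theorem \ref{main} can determine the whole course of convergence.

\begin{corollary}\label{pareto}
Let $\varphi(a)=\alpha/(1+a)$ with $\alpha>2$. There is $c>0$ with the following property. If $m\to\infty$ and $m\eps^2\le c\log m$, then for each $y>0$, uniformly over admissible systems,
\[
\bigl\|\delta_0P_{y\,m^{1/(\alpha-1)}}-\mathscr P\bigr\|\longrightarrow1-\exp(-y^{1-\alpha}).
\]
\end{corollary}

\begin{proof}
A lifetime with nonincreasing hazard rate has a concave renewal function \cite{Bro}. So its renewal density is at least $1/\E\zeta$. Hence, for one flow started at zero, the density of the age at time $t$ dominates that of $\pi_0$ on $[0,t)$. The remaining mass is an atom at $t$. For independent flows, the distance to stationarity is therefore exactly
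\begin{equation}\label{ind}
1-\pi_0[0,t)^m=1-\bigl(1-(1+t)^{1-\alpha}\bigr)^m,
\end{equation}
and this has the stated limit.

Fix $k\in(2,\alpha)$. Apply (\ref{compare}) in both directions, with the delay $m^{1/(2\alpha-2)}$. This delay is $o(m^{1/(\alpha-1)})$, and the error term tends to zero if $c$ is small.
\end{proof}

\begin{remark}
For $\varphi\equiv1$, the left side of (\ref{ind}) equals $1-(1-e^{-t})^m$. Suppose that $m\eps^2$ stays bounded. Then by (\ref{compare}) every admissible system started at zero has a cutoff: its distance to stationarity falls from near $1$ to near $0$ at time $\log m+O(1)$.\fin
\end{remark}

\begin{remark}\label{second}
The number $2$ in Assumption 3 cannot be lowered. Take $\varphi(a)=\alpha/(1+a)$ with $1<\alpha<2$, $Q=\varphi+1/m$ and $b=3$. Then $mw\le1$. Let $\mu_-,\mu_+\in\mathscr M$ be the stationary distributions of independent flows with hazard rates $\varphi$ and $Q$. Put $G=\{\max_ix_i\le m^{2/\alpha}\}$ and $\vartheta=2/\alpha-1$. The explicit densities give
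\[
\mu_-(G)\le e^{-cm^\vartheta},\qquad\mu_+(G^c)\le Cme^{-m^\vartheta}.
\]
Let $\lambda_i(x)=\varphi(x_i)+\one_G(x)/m$. These intensities differ from those of either independent system by at most $1$ in total, and only on the corresponding rare set. Coupling until the first discrepancy gives $\|\mu_\pm P_t-\mu_\pm\|\le Cte^{-cm^\vartheta}$. So $\mu_-P_t$ and $\mu_+P_t$ stay apart for a time $e^{cm^\vartheta}$. No bound $Cm^Ce^{Cmw}t^{-c}$ is then possible.\fin
\end{remark}

\section{Application to a reliability system}

Consider $m$ elements, each working (state $1$) or under repair (state $0$). The repair intensities lie in $[a_0,a_0+\delta]$ and the failure intensities lie in $[a_1,a_1+\delta]$, where $a_0,a_1,\delta>0$. Otherwise they are arbitrary functions of the state in $\{0,1\}^m$. In this section the mixing time refers to distance $1/4$ and the worst initial state. For this model the method gives the exact exponent.

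Put $r=a_0+a_1+\delta$. The extreme availabilities of one element are $p_-=a_0/r$ and $p_+=(a_0+\delta)/r$. Let
\[
\mathscr D(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]
Choose $q\in(p_-,p_+)$ with $\mathscr D(q,p_-)=\mathscr D(q,p_+)$. The common value $\gamma$ is the Chernoff information between the two availabilities.

\begin{theorem}\label{rel}
For fixed $a_0,a_1,\delta$, the supremum of the mixing times of these systems is $\exp(\gamma m+O(\sqrt m))$.\fin
\end{theorem}

\begin{proof}
Here constants depend on $a_0,a_1,\delta$. Update each element at the points of a Poisson process of rate $r$. Whatever the current state is, the new value is $1$ with a probability in $[p_-,p_+]$. With probability at least $1/2$, all elements are updated by time $t_0=r^{-1}\log(2m)$. Fix such update times.

The state at time $t_0$ consists of the results of the last updates. In chronological order, these results have conditional probabilities in $[p_-,p_+]$. So their distribution $P$ is a source of the kind studied in \cite{SV}. We use a standard change of measure from hypothesis testing; cf.\ \cite{BHLP}.

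Let $\nu$ be the product of $m$ Bernoulli distributions with parameter $q$. Under $\nu$, the variable $\log(\nu/P)$ is a sum of $m$ bounded terms. By convexity of $\mathscr D(q,\cdot)$, their conditional means are at most $\gamma$. Chebyshev's inequality for the martingale part gives $P\ge e^{-\gamma m-C\sqrt m}\nu$ on a set of $\nu$-measure at least $3/4$.

For two initial states, these sets intersect in $\nu$-measure at least $1/2$. After averaging over the update times, any two rows of $P_{t_0}$ have common part at least $\frac14e^{-\gamma m-C\sqrt m}$. Iteration gives the upper bound.

For the lower bound, put $G=\{\sum_ix_i>qm\}$. On $G$ use the fastest repair and the slowest failure. Outside $G$ do the opposite. Let $\mu_\pm$ be the product distributions with parameters $p_\pm$; they are stationary for the two regimes. Chernoff's bound gives $\mu_-(G),\mu_+(G^c)\le e^{-\gamma m}$. Coupling until the first discrepancy gives $\|\mu_\pm P_t-\mu_\pm\|\le m\delta te^{-\gamma m}$. Hence the mixing time is at least $ce^{\gamma m}/m$ for large $m$.
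\end{proof}

This model also shows why we compare whole sequences of decisions. Call a coupling \emph{Markovian} if it is a Markov chain on pairs in which each version jumps with its own prescribed intensities. Such couplings are known to be slow for certain rapidly mixing chains \cite{KR}. The same happens here.

\begin{theorem}\label{markov}
Let $a_0=a_1=1$ and $\delta=m^{-1/2}$. Every system above has mixing time $O(\log m)$. For some such system, every Markovian coupling started from opposite states has median coupling time at least $e^{c\sqrt m}$, for large $m$.\fin
\end{theorem}

\begin{proof}
Bernoulli distributions with parameters in $[p_-,p_+]$ now have affinity at least $\sqrt{1-1/(4m)}$. As in the proof of Lemma \ref{hell}, two distributions of the last updates have common part at least $\frac12(1-\frac1{4m})^m\ge3/8$. This proves the first claim.

An $\ell^1$-ball of radius $m/12$ in $\mathbf R^m$ has volume $(m/6)^m/m!\le(e/6)^m<2^{-m}$. So we can choose vectors $z(x)\in[0,1]^m$, $x\in\{0,1\}^m$, one after another, at mutual $\ell^1$-distances at least $m/12$. Let element $i$ change its state with intensity $1+\delta z_i(x)$.

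Suppose that the two versions differ in $j$ elements, where $1\le j\le j_0:=\sqrt m/1344$. On the elements where they agree, their intensities differ by at least $\sqrt m/24$ in total. A jump of the pair changes at most one element of each version. So jumps that create a new disagreement have rate at least $\sqrt m/48$. Jumps that touch an existing disagreement have rate at most $4j$, and they reduce $j$ by at most $2$. The drift of $2^{-j}$ is therefore at most
\[
2^{-j}\left(12j-\tfrac12(\sqrt m/48-4j)\right)\le0 .
\]
For $j>j_0$ the drift is at most $12m2^{-j_0}$. By Dynkin's formula, the probability of meeting by time $t$ is at most $2^{-m}+12mt2^{-j_0}$.
\end{proof}

\section{Conclusion}

Under Assumptions 1--3, and from initial distributions in $\mathscr M$, an arbitrary dependence of relative size $\eps$ adds at most $Ce^{Cm\eps^2}$ to the convergence time of $m$ independent flows. The order of this exponent is optimal. Thus polynomial convergence time is guaranteed exactly up to $\eps$ of order $\sqrt{\log m/m}$.

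We have not treated the unbounded intensities, the intensities with atoms, or the boundary case $k=2$ allowed in \cite{Z}. The exact coefficient in the exponent is found only for the system of Section 5. For renewal flows it remains open.

\begin{thebibliography}{99}\small
\bibitem{Bor} A.\,A. Borovkov, \emph{Ergodicity and Stability of Stochastic Processes}, Wiley, 1998.
\bibitem{BHLP} F. Brand\~ao, A. Harrow, J. Lee, Y. Peres, Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements, \emph{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{BM} P. Br\'emaud, L. Massouli\'e, Stability of nonlinear Hawkes processes, \emph{Ann. Probab.} 24 (1996).
\bibitem{Bro} M. Brown, Bounds, inequalities, and monotonicity properties for some specialized renewal processes, \emph{Ann. Probab.} 8 (1980).
\bibitem{CK} G.-Y. Chen, T. Kumagai, Cutoffs for product chains, arXiv:1701.06665.
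\bibitem{CFF} F. Comets, R. Fern\'andez, P. Ferrari, Processes with long memory: regenerative construction and perfect simulation, \emph{Ann. Appl. Probab.} 12 (2002).
\bibitem{JOP} A. Johansson, A. \"Oberg, M. Pollicott, Unique Bernoulli $g$-measures, \emph{J. Eur. Math. Soc.} 14 (2012).
\bibitem{Kak} S. Kakutani, On equivalence of infinite product measures, \emph{Ann. of Math.} 49 (1948).
\bibitem{KZ1} E.\,Yu. Kalimulina, G.\,A. Zverkina, On some generalization of Lorden's inequality for renewal processes, arXiv:1910.03381.
\bibitem{KZ2} E.\,Yu. Kalimulina, G.\,A. Zverkina, On Lorden's inequality and renewal-type processes with dependent inter-renewal times, arXiv:2501.18329.
\bibitem{KR} V.\,S.\,A. Kumar, H. Ramesh, Coupling vs. conductance for the Jerrum--Sinclair chain, \emph{Random Structures Algorithms} 18 (2001).
\bibitem{Lig} T.\,M. Liggett, \emph{Interacting Particle Systems}, Springer, 1985.
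\bibitem{Lin} T. Lindvall, On coupling of renewal processes with use of failure rates, \emph{Stochastic Process. Appl.} 22 (1986).
\bibitem{Lor} G. Lorden, On excess over the boundary, \emph{Ann. Math. Statist.} 41 (1970).
\bibitem{LS} E. Lubetzky, A. Sly, Information percolation and cutoff for the stochastic Ising model, \emph{J. Amer. Math. Soc.} 29 (2016).
\bibitem{Mit} A.\,Yu. Mitrophanov, Stability and exponential convergence of continuous-time Markov chains, \emph{J. Appl. Probab.} 40 (2003).
\bibitem{SV} M. Santha, U. Vazirani, Generating quasi-random sequences from semi-random sources, \emph{J. Comput. System Sci.} 33 (1986).
\bibitem{Z} G. Zverkina, About ergodicity and polynomial convergence rate of Generalized Markov modulated Poisson processes, arXiv:2010.05875.
\bibitem{Z2} G.\,A. Zverkina, About quasi-renewal processes and quasi-regenerative processes, arXiv:2112.15225.
\end{thebibliography}

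\end{document}
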